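# The cost of internal null controllability for the one-dimensional heat equation with dynamic boundary conditions and large real boundary potentials

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how the cost of internal null controls for the one-dimensional heat equation with dynamic boundary conditions depends on the time-dependent boundary potentials. The diffusion coefficient is Lipschitz, and all potentials are real and bounded. We prove a time-integrated observability inequality whose constant is independent of the boundary potentials, whatever their sign and size. We deduce matching lower and upper bounds for each pair of boundary potentials: up to a factor independent of them, the cost is the sum of the observability ratios of two nonnegative solutions. For a fixed time and a fixed control interval, the worst cost over boundary potentials of size at most $R$ has exact order $R^{3/4}e^{\ell\sqrt R}$, where $\ell$ is an explicit distance. Examples show that the uniform inequality fails for complex potentials, in a disc, and with any $L^r$ norm in time, $r>1$.

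## 1. Introduction

A dynamic boundary condition describes a bar whose ends store heat. A boundary potential is the rate at which an end absorbs or produces heat. It can make the end temperature vary very quickly, while a control placed inside the bar reaches the end only by diffusion. We ask how much this costs.

Let $Q_T=(0,T)\times(0,1)$ and let $\omega\Subset(0,1)$ be open and nonempty. Consider
$$
\begin{cases}
\partial_ty-\partial_x(d\,\partial_xy)+a(t,x)y=1_\omega v&\text{in }Q_T,\\
\partial_ty(t,j)+(-1)^{j+1}d(j)\partial_xy(t,j)+b_j(t)y(t,j)=0,&j=0,1,\\
(y,y(\cdot,0),y(\cdot,1))|_{t=0}=Y_0\in\mathbb L^2:=L^2(0,1)\times\mathbb R^2 .
\end{cases}\tag{1.1}
$$
Throughout, $d\in W^{1,\infty}(0,1)$ with $0<d_0\le d\le d_1$, and $a\in L^\infty(Q_T)$ and $b_0,b_1\in L^\infty(0,T)$ are real.

Ait Ben Hassi, Jakhoukh, Maniar and Zouhair [1] proved that (1.1) is null controllable. They used a Carleman estimate in the line of [9, 13], which absorbs the $b_j$ as lower-order terms. Tracking the constants as in [8], on a control interval of length $R^{-1/2}$, gives a cost $e^{CR^{2/3}}$ when $\|b_j\|_\infty\le R$. Boundary coefficients are also handled by absorption in [3] for dynamic conditions with surface diffusion and in [7] for Fourier conditions. See [4] for a survey.

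For *interior* potentials, the exponent $2/3$ is optimal for certain systems in higher dimensions [6], and it can be lowered under additional assumptions [15]. X. Zhu [16] recently used total positivity to observe the one-dimensional Dirichlet problem from measurable sets. Observability of positive solutions, and lower bounds obtained from localized eigenfunctions, are studied in [11].

To our knowledge, the sharp dependence on time-dependent boundary potentials has not been determined. We determine it for (1.1) up to a multiplicative constant. Instead of absorbing $b_j$, we use the boundary condition at the times when $y(t,j)=0$, where $b_j$ disappears from it. We combine this with the classical nodal argument that goes back to Sturm (see [2, 14]).

## 2. Results

Write $\|\cdot\|_\omega$ for the norm of $L^2((0,T)\times\omega)$, and $\boldsymbol\varphi(t)=(\varphi(t,\cdot),\varphi(t,0),\varphi(t,1))$. Norms of bold letters are taken in $\mathbb L^2$. The adjoint system is
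$$
\begin{cases}
-\partial_t\varphi-\partial_x(d\,\partial_x\varphi)+a\varphi=0&\text{in }Q_T,\\
-\partial_t\varphi(t,j)+(-1)^{j+1}d(j)\partial_x\varphi(t,j)+b_j\varphi(t,j)=0,&j=0,1,\\
\boldsymbol\varphi(T)=(\varphi_T,\gamma_0,\gamma_1).
\end{cases}\tag{2.1}
$$
The cost $K(b)$, where $b=(b_0,b_1)$, is the least constant such that every $Y_0$ has a null control with $\|v\|_\omega\le K(b)\|Y_0\|_{\mathbb L^2}$. By duality,
$$
K(b)=\sup_{\varphi\ne0}\ \|\boldsymbol\varphi(0)\|\big/\|\varphi\|_\omega. \tag{2.2}
$$

**Theorem 1.** *There is $C=C(d,\omega)$ such that, for all $T>0$ and all real bounded $a,b_0,b_1$, every solution of (2.1) satisfies*
$$
\int_{T/4}^{3T/4}\|\boldsymbol\varphi(t)\|\,dt\le\sqrt T\,\exp\Big(C\Big(1+\frac1T+\|a\|_\infty^{2/3}\Big)\Big)\|\varphi\|_\omega. \tag{2.3}
$$

Let $K_\partial(b)$ be the supremum (2.2) over the two-dimensional space of solutions with $\varphi_T=0$. For $j=0,1$, let $\varphi^j$ solve (2.1) with the condition at $x=1-j$ replaced by $\varphi=0$, and with data $\varphi_T=0$, $\gamma_j=1$. This function is nonnegative and does not involve $b_{1-j}$. Set
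$$
\kappa_j=\|\boldsymbol\varphi^j(0)\|\big/\|\varphi^j\|_\omega .
$$

**Theorem 2.** *There is $C=C(d,\omega,T,\|a\|_\infty)$ such that, for all real $b_0,b_1\in L^\infty(0,T)$,*
$$
C^{-1}(\kappa_0+\kappa_1)\le K_\partial(b)\le K(b)\le C(\kappa_0+\kappa_1).
$$

Thus the cost can be estimated by the comparison principle. To state the outcome, put
$$
\sigma(x)=\int_0^xd^{-1/2},\qquad \ell_0=\sigma(\inf\omega),\qquad \ell_1=\sigma(1)-\sigma(\sup\omega),\qquad \ell=\max(\ell_0,\ell_1).
$$

**Theorem 3.** *Let $\omega\Subset(0,1)$ be an open interval. There is $C=C(d,\omega,T,\|a\|_\infty)$ such that, for all $R\ge1$,*
$$
C^{-1}R^{3/4}e^{\ell\sqrt R}\le\sup_{\|b_0\|_\infty,\|b_1\|_\infty\le R}K(b)\le\sup_{b_0,b_1\ge-R}K(b)\le CR^{3/4}e^{\ell\sqrt R}.
$$
*The suprema are over real bounded potentials. Constant potentials suffice for the lower bound.*

Section 3 contains the comparison results. Section 4 proves a Carleman estimate that is uniform in $b$, and Theorem 1. Theorems 2 and 3 are proved in Section 5. Section 6 shows the limits of Theorem 1.

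## 3. Well-posedness and comparison principles

From now on we reverse time, setting $u(t)=\varphi(T-t)$ and keeping the names of the coefficients. The system becomes
$$
Lu:=u_t-(du_x)_x+au=0,\qquad (\mathrm D_j):\ \ \partial_tu(t,j)+(-1)^{j+1}d(j)u_x(t,j)+b_ju(t,j)=0. \tag{3.1}
$$
For data in $\mathbb L^2$ there is a unique solution $\mathbf u\in C([0,T];\mathbb L^2)$. For $\tau>0$ it satisfies $\mathbf u\in H^1(\tau,T;\mathbb L^2)$ and $u\in L^2(\tau,T;H^2)$. One may take $\tau=0$ for data $(u_0,u_0(0),u_0(1))$ with $u_0\in H^1$ [1, 13]. The same construction applies when one condition is of Dirichlet type. Testing with the negative part gives the comparison principle.

Interpolation gives $u_x(\cdot,j)\in L^4(\tau,T)$, hence $u(\cdot,j)\in W^{1,4}(\tau,T)$. By $L^4$ parabolic regularity [12], $u$ and $u_x$ are continuous on $(0,T]\times[0,1]$. Consequently $u(\cdot,j)$ is locally Lipschitz on $(0,T]$.

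On a rectangle $(t_0,t_1)\times(0,r)$ we use two Dirichlet solution operators for $L$:

- $E[g]$ equals $g$ on the left side $x=0$, and vanishes on the bottom $t=t_0$ and the right side $x=r$.
- $Z[w]$ vanishes on the left side, and equals $w$ on the bottom and the right side.

On $Q_T$, we write $E_j[g]$ for the solution with datum $g$ at $x=j$ and all other data zero. If $Lw=0$ and $q$ solves the backward equation with zero lateral values, Green's formula reads
$$
\frac{d}{dt}\int_0^rwq\,dx=d(0)q_x(t,0)w(t,0)-d(r)q_x(t,r)w(t,r). \tag{3.2}
$$
Let $\rho>0$ be the first Dirichlet eigenfunction of $-\partial_x d\,\partial_x$ on $(0,1)$. It is comparable to $x(1-x)$. Put
$$
m(f)=\int_0^1\rho|f|,\qquad X(x)=\int_0^xd^{-1},\qquad\text{so that}\quad \partial_xd\,\partial_x=d^{-1}\partial_X^2 .
$$

**Lemma 1.** *Let $Lw=0$ and $0\le t_0<t\le T$. In (a) and (b), $C$ depends only on $d$. In (c) and (d), it also depends on $T$ and $\|a\|_\infty$.*

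*(a) If $w$ is a solution in $P=(t-\eta^2,t)\times(x-\eta,x+\eta)$ and $\|a\|_\infty\eta^2\le1$, then $|w(t,x)|+\eta|w_x(t,x)|\le C\eta^{-3}\iint_P|w|$.*

*(b)* $\displaystyle \|w(t)\|_{L^2}\le Ce^{T\|a\|_\infty}\Big(\frac{m(w(t_0))}{(t-t_0)^{3/4}}+\int_{t_0}^t\frac{|w(t',0)|+|w(t',1)|}{(t-t')^{3/4}}\,dt'\Big)$.

*(c) If $w\ge0$, then $m(w(t_0))+\int_{t_0}^t\big(w(\cdot,0)+w(\cdot,1)\big)\le Cm(w(t))$. If also $t-t_0\ge T/8$, then $w(t)\ge C^{-1}m(w(t_0))\rho$.*

*(d) $|E_j[g](t,x)|\le C_\eta\|g\|_{L^1}$ whenever $|x-j|\ge\eta>0$.*

*Proof.* Part (a) is the rescaled interior estimate [12]. For the other parts, comparison reduces matters to $a=0$.

Let $S(\tau)$ be the Dirichlet semigroup and $F=d\,\partial_xS(\tau)f$. Since $F$ has a zero,
$$\|F\|_\infty^2\le2\|F\|_2\|F'\|_2\le C\tau^{-3/2}\|f\|_2^2.$$
With (3.2), this gives (b). The first inequality in (c) follows by testing with $\rho$. The second is the classical lower bound $c(\tau)\rho(x)\rho(y)$ for the kernel of $S(\tau)$ [5]. Finally, (b) bounds $E_j[g]$ in $L^1(Q_T)$. Extend it by zero to $t<0$. Then (a) and the maximum principle give (d). ∎

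The next lemma is the simplest case of Sturm's principle.

**Lemma 2.** *Let $Lw=0$ in $(t_0,t_1)\times(0,r)$, with bounded lateral data and bottom datum in $L^2$. Suppose the data are $\le0$ on the left, $\ge0$ on the right, and of one sign on the bottom. Then there are no $x_1<x_2$ with $w(t_1,x_1)>0>w(t_1,x_2)$.*

*Proof.* The conclusion is stable under pointwise limits. We may therefore assume that the data are continuous and vanish at the lower corners. Suppose that $x_1,x_2$ exist. By the maximum principle, $(t_1,x_1)$ is joined to the parabolic boundary within $\{w>0\}$, and $(t_1,x_2)$ is joined to it within $\{w<0\}$. The endpoints of the two paths alternate around the rectangle. So the paths meet, which is impossible. ∎

The following comparison is the main tool. It contains no constant and no $b_0$.

**Lemma 3.** *Let $u$ have the regularity above and satisfy $Lu=0$ and $(\mathrm D_0)$. Put $h=u(\cdot,0)$. Consider a rectangle $(t_0,t_1)\times(0,r)$ with $t_0>0$, or with $t_0=0$ and $r=1$. At time $t_1$:*

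*(i) if $h(t_1)\ge0$, then $E[h^-]\le Z[u^+]$;*

*(ii) if $h(t_1)=0$, then $E[|h|]\le Z[|u|]$;*

*(iii) in all cases, $E[|h|]\le|u|+Z[|u|]$.*

*The mirror statements hold for $(\mathrm D_1)$.*

*Proof.* The case $t_0=0$ follows by letting $t_0\downarrow0$, so assume $t_0>0$. Set
$$W_\pm=Z[u^\mp]-E[h^\pm],\qquad\text{so that}\quad W_--W_+=u.$$

Suppose first that $h$ has finitely many zeros in $[t_0,t_1]$. Both $W_\pm$ are nonnegative at $t_0$. We show by induction that both are nonnegative at every zero of $h$.

Let $\tau<\tau'$ be consecutive points of $\{t_0,t_1\}\cup\{h=0\}$, with $W_\pm(\tau)\ge0$. By symmetry, assume $h>0$ on $(\tau,\tau')$. On this interval $W_-$ has nonnegative lateral data, so $W_-(\tau')\ge0$.

Suppose that $h(\tau')=0$. By $(\mathrm D_0)$,
$$
\big(he^{\int b_0}\big)'=d(0)\,u_x(t,0)\,e^{\int b_0},
$$
and the right-hand side is continuous. Hence $u_x(\tau',0)\le0$, and
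$$W_+(\tau',x)\ge-u(\tau',x)\ge-o(x)\qquad(x\to0).$$
The function $\zeta=Z[X]$ satisfies $\zeta\ge e^{-T\|a\|_\infty}X$. So, for $\varepsilon>0$, the solution $W_++\varepsilon\zeta$ is positive at $(\tau',x)$ for all small $x>0$. On $(t_0,\tau')\times(0,r)$ its data are $\le0$ on the left and $\ge0$ elsewhere. By Lemma 2 it is nonnegative at time $\tau'$. Letting $\varepsilon\to0$ completes the induction. The last interval gives (i).

In general, let $P$ solve (3.1) with datum $(1,1,1)$. It has a positive lower bound. The function $h/P(\cdot,0)$ is Lipschitz on $[t_0,t_1]$, so almost all its level sets are finite. Apply (i) to $u+\varepsilon P$ along a suitable sequence $\varepsilon\downarrow0$, and pass to the limit.

Applying (i) to $u$ and $-u$ gives (ii). It also shows that at least one of $W_\pm(t_1)$ is always nonnegative. Since
$$2\max(W_+,W_-)=Z[|u|]-E[|h|]+|u|,$$
we obtain (iii). ∎

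As a consequence, a solution cannot concentrate in a boundary layer.

**Lemma 4.** *For each $\varepsilon>0$ there are $N\ge2$ and $C_\varepsilon$, depending only on $d$ and $\varepsilon$, with the following property. Let $\delta>0$ satisfy $N\delta\le1$ and $\|a\|_\infty N^2\delta^2\le1$, and let $I=(t-N^2\delta^2,t+N^2\delta^2)\subset(0,T)$. Then every solution of (3.1) satisfies*
$$
\int_0^\delta x|u(t,x)|\,dx\le\frac1{|I|}\int_I\Big(\varepsilon\int_0^{N\delta}x|u|\,dx+C_\varepsilon\int_\delta^{N\delta}x|u|\,dx\Big)dt' .
$$

*Proof.* Fix $\Lambda\ge\max(1,1/d_0)$ with $\sqrt{d_1}/(d_0\Lambda)\le e^{-2/d_0}/4$, and let $N\ge(2+4\pi d_1)\Lambda$. Take
$$
r\in(N\delta/2,N\delta),\qquad t-t_0\in(N^2\delta^2/2,N^2\delta^2),\qquad t_1-t\in(\Lambda^2\delta^2,2\Lambda^2\delta^2).
$$
Then $X(r)\ge2\pi\Lambda\delta$. Let $q\ge0$ be the backward Dirichlet solution on $(t_0,t_1)\times(0,r)$ whose final datum is the indicator of $\{x>\delta,\ X<\pi\Lambda\delta\}$. We claim that, with $C=C(d)$,
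$$
q(t,x)\ge\frac{x}{C\delta}\ \ (x\le\delta),\qquad q(t_0,x)\le\frac{Cx}{N\delta},\qquad|q_x(\cdot,r)|\le\frac C{N\delta}. \tag{3.3}
$$

The potential changes $q$ by a factor of at most $e^2$, so take $a=0$ for this claim. Let $\tau=t_1-t'$ denote backward time. The functions
$$
\theta=\operatorname{erf}\big(X\sqrt{d_1/(4\tau)}\big)\le X\sqrt{d_1/\tau}\qquad\text{and}\qquad2\big(1-X/X(r)\big)
$$
are supersolutions that dominate $q$. They give the two upper bounds. Comparison on $\{X<\pi\Lambda\delta\}$ also gives
$$
q+\frac{\theta}{d_0\Lambda}\ge e^{-\tau/(d_0\Lambda^2\delta^2)}\sin\frac X{\Lambda\delta},
$$
because the right-hand side is a subsolution. The choice of $\Lambda$ then yields the lower bound in (3.3).

Now $V=E[|h|]+Z[|u|]\ge|u|$ is a nonnegative solution, so $\int Vq$ is nondecreasing by (3.2). By Lemma 3(iii),
$$
\int|u(t)|\,q(t)\le\int V(t_1)\,q(t_1)\le\int\big(|u|+2Z[|u|]\big)(t_1)\,q(t_1).
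$$
Apply (3.2) to $Z[|u|]$ and use (3.3):
$$
\int_0^\delta x|u(t)|\le C\int_\delta^{N\delta}x|u(t_1)|+\frac CN\int_0^{N\delta}x|u(t_0)|+\frac CN\int_I|u(t',r)|\,dt' .
$$
Average over $t_0,t_1,r$, and take $N$ large. ∎

## 4. The Carleman estimate

Fix $x_*<x^*$ with $[x_*,x^*]\subset\omega$. Fix a smooth function $0\le\chi\le1$ with $\chi=1$ on $[0,x_*]$ and $\chi=0$ on $[x^*,1]$. For $s\ge1$ set $\alpha=(\sigma(1)+1)^2$ and
$$
\lambda(t)=\frac{sT}{t(T-t)},\qquad\Phi=\lambda(\sigma^2+2\sigma-\alpha)+e^{-\lambda\sigma},\qquad\Theta=\lambda^3e^{-2\alpha\lambda}.
$$
Thus $\Phi$ is a weight of Fursikov–Imanuvilov type [9], with additional convexity in a layer of width $1/\lambda$.

**Lemma 5.** *There are $s_1$ and $C$, depending only on $d$ and $\omega$, with the following property. If $T\le1$, $\|a\|_\infty\le T^{-3/2}$ and $s\ge s_1$, then for all real bounded $b_0,b_1$ every solution of (3.1) satisfies*
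$$
\int_0^T\lambda^4\Theta\Big(\int_0^{x_*}x|u|\,dx\Big)^2dt\le C\|u\|_\omega^2 .
$$

*Proof.* By density, assume that the initial datum is in $H^1$, so that $u$ is a bounded strong solution. The constants $C$ depend only on $d$ and $\omega$. Let $\|\cdot\|_\Theta$ be the norm of $L^2(\Theta\,dt)$, and define
$$
M(t)=\lambda^2\int_0^{1/\lambda}x|u|\,dx,\qquad J(t)=\lambda^3\int_{1/\lambda}^{x_*}x^2|u|\,dx .
$$

**Step 1. Slow variation of the weights.** We have
$$
\lambda\ge4s/T,\qquad1/\lambda\le\min(t,T-t)/s,\qquad|\lambda'|\le\lambda^2/s,\qquad|\lambda''|\le3\lambda^3/s^2 .
$$
Fix $\nu\ge1$, and let $A_\nu f(t)$ be the mean of $f$ over $I_\nu(t)=\{t':|t'-t|<\nu^2\lambda(t)^{-2}\}$. For $s$ large in terms of $\nu,d,\omega$,
$$I_\nu(t)\subset(0,T),\qquad \nu/\lambda\le x_*,\qquad \|a\|_\infty\nu^2\lambda^{-2}\le1,$$
and $|\lambda(t')-\lambda(t)|\le2\nu^2/s$ on $I_\nu(t)$. So $\lambda(t')/\lambda(t)$ and $\Theta(t')/\Theta(t)$ tend to $1$ uniformly as $s\to\infty$. Jensen's inequality and Fubini's theorem give, for such large $s$,
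$$
\|A_\nu f\|_\Theta\le3\|f\|_\Theta. \tag{4.1}
$$

**Step 2. Change of variables.** Let $\chi_0$ be smooth, equal to $0$ on $[0,1/4]$ and to $1$ on $[1/2,\infty)$. Put $w=\chi(x)\chi_0(\lambda x)u$ and $\psi=e^\Phi w$. In the variable $\sigma$,
$$L=\partial_t-\partial_\sigma^2-(\sqrt d)'\partial_\sigma+a.$$
Write $e^\Phi(\partial_t-\partial_\sigma^2)w=P_1\psi+P_2\psi$, where
$$
P_1=\partial_t+2\Phi_\sigma\partial_\sigma+\Phi_{\sigma\sigma},\qquad P_2=-\partial_\sigma^2-\Phi_\sigma^2-\Phi_t .
$$
Integration by parts produces no boundary terms and gives
$$
2\iint P_1\psi\,P_2\psi\,d\sigma dt=\iint\Big(4\Phi_{\sigma\sigma}\psi_\sigma^2+\big(4\Phi_\sigma^2\Phi_{\sigma\sigma}-\Phi_{\sigma\sigma\sigma\sigma}+4\Phi_\sigma\Phi_{t\sigma}+\Phi_{tt}\big)\psi^2\Big)d\sigma dt .
$$
The weight satisfies
$$
\lambda\le\Phi_\sigma\le C\lambda,\qquad\Phi_{\sigma\sigma}=2\lambda+\lambda^2e^{-\lambda\sigma},\qquad\Phi_{\sigma\sigma\sigma\sigma}\le\lambda^2\Phi_{\sigma\sigma},\qquad|\Phi_\sigma\Phi_{t\sigma}|+|\Phi_{tt}|\le C\lambda^3/s .
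$$
Since $a^2\le\lambda^3/s^3$ and $\Phi_{\sigma\sigma}\ge s$, the lower-order terms of $L$ are absorbed for large $s$. Thus
$$
\iint\Phi_{\sigma\sigma}\big(\psi_\sigma^2+\lambda^2\psi^2\big)\le C\iint e^{2\Phi}|Lw|^2. \tag{4.2}
$$

**Step 3. Estimating the two sides.** We have $\lambda^2\Phi_{\sigma\sigma}e^{2\Phi}\ge\lambda\Theta e^{3\lambda\sigma}$. By the Cauchy–Schwarz inequality,
$$J^2\le C\lambda\int_{1/\lambda}^{x_*}e^{3\lambda\sigma}u^2dx.$$
So the left-hand side of (4.2) is at least $C^{-1}\|J\|_\Theta^2$.

The function $Lw$ is supported in two regions. In both, we use Lemma 1(a) with $\eta=1/(8\lambda)$.

- Where $1/4\le\lambda x\le1/2$, we have $|Lw|\le C(\lambda^2|u|+\lambda|u_x|)\le C\lambda^2A_1M$ and $e^{2\Phi}\le Ce^{-2\alpha\lambda}$.
- Where $x_*\le x\le x^*$, we have $|Lw|\le C\lambda^4\|u\|_\omega$ and $\Phi\le1-\lambda$.

With (4.1), this gives a constant $C_1$, independent of large $s$, such that
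$$
\|J\|_\Theta\le C_1\big(\|M\|_\Theta+\|u\|_\omega\big). \tag{4.3}
$$

**Step 4. Absorbing the boundary layer.** Take $\varepsilon=1/(30(1+C_1))$ in Lemma 4. Put
$$\nu_0=\max(2,8C_\varepsilon/\varepsilon),\qquad \nu=N\nu_0,\qquad \delta=\nu_0/\lambda(t),$$
and take $s$ large for this $\nu$. On $I_\nu(t)$ we have $\lambda(t')\ge\lambda(t)/2$, hence $\lambda(t')\delta\ge\nu_0/2\ge1$. Lemma 4 therefore gives
$$
M\le A_\nu\big(4\varepsilon(M+J)+8C_\varepsilon\nu_0^{-1}J\big)\le5\varepsilon A_\nu(M+J).
$$
By (4.1) and (4.3), $\|M\|_\Theta\le\frac12\|M\|_\Theta+C\|u\|_\omega$. The norm $\|M\|_\Theta$ is finite because $u$ is bounded. Hence $\|M+J\|_\Theta\le C\|u\|_\omega$, which implies the lemma. ∎

**Proof of Theorem 1.** Assume first that $T\le T_0:=(1+\|a\|_\infty)^{-2/3}$. Lemma 5 with $s=s_1$, together with its mirror image, gives
$$
\int_{T/16}^{15T/16}m(u(t))\,dt\le e^{C/T}\|u\|_\omega. \tag{4.4}
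$$
Take $t_0\in(T/16,T/8)$, $t_1\in(7T/8,15T/16)$ and $r\in(1/3,1/2)$. Let $q$ be the backward Dirichlet solution on $(t_0,t_1)\times(0,r)$ with final datum $\sin(\pi X/X(r))$. By comparison, $q$ stays within a factor $e^{C/T}$ of this datum. Testing Lemma 3(iii) against $q(t_1)$ and using (3.2), we get
$$
\int_{t_0}^{t_1}|u(t,0)|\,dt\le e^{C/T}\Big(m(u(t_0))+m(u(t_1))+\int_{t_0}^{t_1}|u(t,r)|\,dt\Big).
$$
Average over $t_0,t_1,r$, use (4.4), and argue likewise at $x=1$. This bounds both traces in $L^1(T/8,7T/8)$ by $e^{C/T}\|u\|_\omega$.

Now apply Lemma 1(b) from a time in $(T/8,T/4)$ at which $m(u)$ is at most its mean. Integration in $t$ gives
$$\int_{T/4}^{3T/4}\|\mathbf u\|\,dt\le e^{C/T}\|u\|_\omega.$$

For general $T$, let $n=\lceil T/T_0\rceil$ and $\tau=T/n$. The interval $[T/4,3T/4]$ is the union of the middle halves of $n$ subintervals of $[0,T]$ of length $\tau$, which overlap at most twice. Summation gives the constant $\sqrt{2T/\tau}\,e^{C/\tau}$. Since $1/\tau\le1/T+1/T_0$, this proves (2.3). ∎

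## 5. The cost of internal null controllability

In this section, $C$ depends only on $d,\omega,T,\|a\|_\infty$. We first show that heat entering through one end cannot be fully cancelled by cold entering through the other. The determinant in the proof is that of Karlin and McGregor [10]. The same comparison for it appears in [16, Lemma 3.1].

**Lemma 6.** *For bounded $g_0,g_1\ge0$,*
$$\|g_0\|_{L^1}+\|g_1\|_{L^1}\le C\,m\big(E_0[g_0](T)-E_1[g_1](T)\big).$$

*Proof.* Let $\rho_2$ be the second Dirichlet eigenfunction, with its sign chosen so that $\rho_2/\rho$ is strictly decreasing. Let $q_1,q_2$ be the backward Dirichlet solutions with final data $\rho,\rho_2$. Then $C^{-1}\rho\le q_1\le C\rho$ and $|q_2|\le C\rho$.

On the triangle $0<x<y<1$, consider
$$\Psi=q_2(t,x)q_1(t,y)-q_1(t,x)q_2(t,y).$$
It solves the backward Dirichlet problem for $\partial_xd(x)\partial_x+\partial_yd(y)\partial_y$ with potential $a(t,x)+a(t,y)$. Its final datum is a positive eigenfunction of the operator without potential. So $\Psi(t)\ge C^{-1}\Psi(T)$. It follows that $\vartheta=q_2/q_1$ decreases in $x$, and that $\vartheta(t,0)-\vartheta(t,1)\ge C^{-1}$.

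The inequalities $\vartheta(t,1)q_1\le q_2\le\vartheta(t,0)q_1$ propagate from time $t$ to time $0$. Hence $\vartheta(t,0)\ge\vartheta(0,0)$ and $\vartheta(t,1)\le\vartheta(0,1)$. Therefore
$$\xi=q_2-\tfrac12\big(\vartheta(0,0)+\vartheta(0,1)\big)q_1$$
satisfies $|\xi|\le C\rho$ and $\xi_x(t,j)\ge C^{-1}$ for $j=0,1$. Apply (3.2) to $E_0[g_0]-E_1[g_1]$ and $\xi$. ∎

Let $p_j$ be the time reversal of $\varphi^j$. We treat $j=0$ and write $p=p_0=E_0[k]$, where $k=p(\cdot,0)\ge0$. By Lemma 1(c), $p_x(T,0)>0$. Together with $(\mathrm D_0)$, this forces $k(T)>0$.

**Proof of Theorem 2.** Rescale so that $p_j(T,j)=1$.

**Step 1. Every solution of (3.1) satisfies**
$$
|u(T,j)|\,\|p_j\|_\omega\le C\|u\|_\omega. \tag{5.1}
$$
Let $j=0$, $h=u(\cdot,0)$, $\|u\|_\omega\le1$ and $c=h(T)\ge0$. The function $f=L(\chi u)$ is supported in $x_*\le x\le x^*$. By Lemma 1(a), $|u|+|f|\le C$ there for $t\ge T/4$.

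*Early times.* Let $q\ge0$ solve the backward problem with the dynamic condition at $0$, the Dirichlet condition at $1$, and final datum $(0,1,0)$. Put $m_q=m(q(T/2))$. By Lemma 1(b),(c), reversed in time,
$$
\sup_{t\ge T/2}m(q(t))+\int_{T/2}^T\|\mathbf q\|\,dt\le Cm_q .
$$
By Theorem 1 and Chebyshev's inequality, some $t\in(T/2,3T/4)$ satisfies both $\|\mathbf u(t)\|\le C$ and $\|\mathbf q(t)\|\le Cm_q$. Duality then gives
$$
c=\langle\chi\mathbf u(t),\mathbf q(t)\rangle+\int_t^T\!\!\int_0^1fq\le Cm_q .
$$
On the other hand, by Lemma 1(c),
$$
1=\langle\mathbf p(T/2),\mathbf q(T/2)\rangle\ge C^{-1}m(p(T/3))\,m_q\ge C^{-1}m_q\int_0^{T/3}k .
$$
Thus $c\int_0^{T/3}k\le C$.

*Late times.* By Theorem 1, choose $t_0\in(T/4,T/3)$ with $\|\mathbf u(t_0)\|\le C$. The function $u-cp$ satisfies $(\mathrm D_0)$, vanishes at $(T,0)$, and is at most $|u|$. Put $g=(h-ck)^-1_{(t_0,T)}$. Lemma 3(i) on $(t_0,T)\times(0,x_*)$ gives
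$$E[g](T)\le Z[|u|](T).$$
The right-hand side is bounded by $C$ in $L^2$. Lemma 1(c), applied on $(0,x_*)$, gives $\|g\|_{L^1}\le C$.

Since $ck\le h+g$ after $t_0$,
$$
0\le cp\le E_0\big[ck1_{(0,t_0)}+g\big]+W,\qquad W=E_0\big[h1_{(t_0,T)}\big].
$$
The first term is bounded on $(0,T)\times\omega$ by Lemma 1(d). The function $W$ vanishes before $t_0$. After $t_0$, the difference $W-\chi u$ has zero lateral values, initial datum $-\chi u(t_0)$ and source $-f$. The energy estimate gives $\|W\|_\omega\le C$, and (5.1) follows.

**Step 2. Two test solutions.** Consider the solutions of (3.1) with initial data $(0,\gamma_0,\gamma_1)$. Suppose that such a solution vanishes at $(T,0)$ and $(T,1)$. Lemma 3(ii) at both ends gives
$$E_0[|u(\cdot,0)|](T)=E_1[|u(\cdot,1)|](T),$$
so $u=0$ by Lemma 6. Hence this space has a basis $u^0,u^1$ with $u^i(T,j)=\delta_{ij}$. We claim that
$$
\|u^j-p_j\|_\omega+\|\mathbf u^j(T)-\mathbf p_j(T)\|\le C\|p_j\|_\omega. \tag{5.2}
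$$

Let $j=0$. Put $g_0=|u^0(\cdot,0)-k|$, $g_1=|u^0(\cdot,1)|$ and $w=E_1[g_1]-E_0[g_0]$. Apply Lemma 3(ii) to $u^0-p$ at the left end, and to $u^0$ at the right end. This gives
$$
0\le w(T)\le p(T).
$$
Extend $p$ by zero to $t<0$. Lemma 1(a) and the maximum principle give $p\le C\|p\|_\omega$ for $x\ge x_*$.

Let $\zeta$ be the homogeneous Dirichlet solution with initial datum $\rho$. Choose $\gamma=C\|p\|_\omega$ so that $w(T,x_*)<\gamma\zeta(T,x_*)$. By Lemma 2, $w(T)\le\gamma\zeta(T)$ on $(0,x_*)$. Thus $0\le w(T)\le C\|p\|_\omega$ on all of $(0,1)$, and Lemma 6 gives
$$\|g_0\|_{L^1}+\|g_1\|_{L^1}\le C\|p\|_\omega.$$

Since $|u^0-p|\le E_0[g_0]+E_1[g_1]$, Lemma 1(d) bounds the first term of (5.2). It also shows that, at each $x$, one of the numbers $E_i[g_i](T,x)$ is at most $C\|p\|_\omega$. They differ by $w(T,x)$, so both are. This proves (5.2).

**Step 3. The two bounds.** Let $u$ solve (3.1), and put $z=u-u(T,0)u^0-u(T,1)u^1$. By (5.1) and (5.2), $\|z\|_\omega\le C\|u\|_\omega$.

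By Theorem 1, choose $t_0\in(T/4,T/3)$ with $\|\mathbf z(t_0)\|\le C\|z\|_\omega$. Since $z(T,0)=0$, Lemma 3(ii) on $(t_0,T)\times(0,x_*)$ gives $|z(T)|\le2Z[|z|](T)$. The same holds on $(x_*,1)$. The lateral datum $|z(\cdot,x_*)|$ is at most $C\|z\|_\omega$ by Lemma 1(a). Hence $\|\mathbf z(T)\|\le C\|z\|_\omega$, and
$$
\|\mathbf u(T)\|\le C\|u\|_\omega+\sum_j|u(T,j)|\,(\kappa_j+C)\|p_j\|_\omega\le C(1+\kappa_0+\kappa_1)\|u\|_\omega .
$$
Conversely, (5.2) and $\|\mathbf u^j(T)\|\le K_\partial\|u^j\|_\omega$ give $\kappa_j\le C(1+K_\partial)$.

Finally, Lemma 1(c),(d) show that a nonnegative solution with zero interior initial datum satisfies $\|u\|_\omega\le Cm(u(T))$. So $\kappa_j\ge C^{-1}$ and $K_\partial\ge C^{-1}$, and the additive constants can be dropped. ∎

**Proof of Theorem 3.** By Theorem 2 and symmetry, it suffices to estimate $\kappa_0$ for large $R$. Removing $a$ changes $p$ pointwise by a factor of at most $e^{T\|a\|_\infty}$, so assume $a=0$. We return to the normalization $k(0)=1$.

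For large $\mu$, let $\phi$ solve
$$(d\phi')'=\mu^2\phi,\qquad\phi(0)=1,\qquad\phi(1)=0.$$
Put $B=\|(\sqrt d)'\|_\infty$. The maximum principle in the variable $\sigma$ gives
$$
\frac{e^{-(\mu+B)\sigma}-e^{-(\mu+B)\sigma(1)}}{1-e^{-(\mu+B)\sigma(1)}}\le\phi\le e^{-(\mu-B)\sigma}. \tag{5.3}
$$
Hence $0\le\phi\le1$ and $0\le-\phi'(0)\le C\mu$. Since $\omega$ is an interval,
$$
C^{-1}\mu^{-1/2}e^{-\ell_0\mu}\le\|\phi\|_{L^2(\omega)}\le C\mu^{-1/2}e^{-\ell_0\mu}. \tag{5.4}
$$
The function $F=k+\int_0^1p\phi\,dx$ satisfies $F(0)=1$ and
$$
F'=\big(d(0)\phi'(0)-b_0\big)k+\mu^2\int_0^1p\phi\,dx. \tag{5.5}
$$

**Step 1. Lower bound.** Take $b_0=d(0)\phi'(0)-\mu^2$ and $b_1=0$, with $\mu=\sqrt R-C$ chosen so that $|b_0|\le R$. Then $F=e^{\mu^2t}$, so $\|\mathbf p(T)\|\ge e^{\mu^2T}/\sqrt2$. The function $e^{\mu^2t}\phi$ satisfies $(\mathrm D_0)$ and dominates $p$. By (5.4),
$$
\kappa_0\ge C^{-1}\mu\big/\|\phi\|_{L^2(\omega)}\ge C^{-1}R^{3/4}e^{\ell_0\sqrt R}.
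$$

**Step 2. Upper bound.** Let $b_0\ge-R$ and $\mu=\sqrt R$. By (5.5), $e^{-Rt}F(t)$ is nonincreasing. Fix $t\ge T/2$, and compare $E_0[F]$ on $(0,t)$ with the solution
$$(t',x)\mapsto F(t)\big(e^{-R(t-t')}\phi(x)-e^{-Rt}\big).$$
For large $R$, using (5.3), this yields
$$
E_0[F](t,x)\ge F(t)\big(\phi(x)-e^{-Rt}\big)\ge\tfrac12F(t)\phi(x)\qquad(x\in\omega).
$$
Since $a=0$, the operator $E_0$ is a time convolution with a nonnegative kernel. So $F=k+G*k$, where $G\ge0$ and $\int_0^TG=\int_0^1\phi\,E_0[1](T)\le1$. Hence $E_0[F]=p+G*p$, and Young's inequality gives
$$
\|F\|_{L^2(T/2,T)}\|\phi\|_{L^2(\omega)}\le4\|p\|_\omega .
$$
For $t\ge3T/4$, monotonicity and (5.4) now give
$$
k(t)\le F(t)\le e\sqrt R\,\|F\|_{L^2(t-1/R,\,t)}\le CR^{3/4}e^{\ell_0\sqrt R}\|p\|_\omega .
$$
Also $\int_0^{3T/4}k\le Cm(p(3T/4))\le C\|p\|_\omega$, by the two parts of Lemma 1(c). Lemma 1(b) then gives $\kappa_0\le CR^{3/4}e^{\ell_0\sqrt R}$. ∎

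## 6. Examples

We keep the forward time of (3.1), and take $d=1$ and $a=0$.

**Example 1 (the time window and the term $1/T$).** The function
$$
u=e^{\mu^2t}\,\frac{\cosh(\mu(1-x))}{\cosh\mu} \tag{6.1}
$$
solves (3.1) with $b_0=-\mu^2-\mu\tanh\mu$ and $b_1=-\mu^2$. For real $\mu\ge1$ it satisfies $\|u\|_\omega\le2e^{\mu^2T-\ell_0\mu}$.

Letting $\mu\to\infty$ shows that the integral in (2.3) cannot be extended to $(0,T)$. For $\mu=\ell_0/T$ and small $T$,
$$
\int_{T/4}^{3T/4}\|\mathbf u\|\,dt\ge\frac T8\,e^{\ell_0^2/(2T)}\|u\|_\omega .
$$
So the order $1/T$ in the exponent is optimal.

**Example 2 (the norm in time).** Let $0\le\theta\in C_c^\infty(-1,1)$ be nonzero, and put
$$u=1+E_0\big[\varepsilon^{-1}\theta((t-T/2)/\varepsilon)\big].$$
This function is smooth and at least $1$. So $(\mathrm D_0)$ and $(\mathrm D_1)$ define smooth real potentials for which it solves (3.1). By Lemma 1(d), $\|u\|_\omega$ stays bounded as $\varepsilon\to0$. However, $\|u(\cdot,0)\|_{L^r(T/4,3T/4)}\ge c\,\varepsilon^{1/r-1}$. Thus Theorem 1 fails with every $L^r$ norm in time, $r>1$.

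**Example 3 (complex potentials).** Take $\mu=(1+i)n$ in (6.1). Then $|u(t,0)|=1$ and $|u|\le Ce^{-nx}$. So Theorem 1 fails for constant complex boundary potentials. In particular, no argument that uses only bounds on $|b_j|$, and therefore applies equally to complex potentials, can prove it.

**Example 4 (dimension two).** In the unit disc, $u=r^n\cos n\vartheta$ is a stationary solution of the heat equation. For any $\delta\ge0$ it satisfies
$$\partial_tu-\delta\Delta_\Gamma u+\partial_\nu u+bu=0\qquad\text{with } b=-\delta n^2-n.$$
Its boundary norm does not depend on $n\ge1$, while $u\to0$ on compact subsets. So the analogue of Theorem 1 fails in the disc, even for real constant potentials.

## 7. Conclusion and Perspectives

For real bounded boundary potentials, the null controllability result of [1] holds with a cost that two nonnegative solutions determine up to a factor independent of these potentials. On a control interval, the bound $e^{CR^{2/3}}$ improves to $CR^{3/4}e^{\ell\sqrt R}$, and this order cannot be lowered.

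We have not optimized the dependence on the interior potential, nor tracked the constants of Theorems 2 and 3 as $T\to0$. The joint regime in which $T$ is comparable to $R^{-1/2}$ remains to be described. It would also be interesting to know whether Theorems 1 and 2 hold when $d$ is only measurable and bounded between positive constants.
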